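\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}} \def\X{\mathbb{X}} \def\TT{\mathbb{T}}
\def\cS{\mathcal{S}} \def\cZ{\mathcal{Z}} \def\cC{\mathcal{C}}
\def\ve{\varepsilon} \def\lm{\lambda} \def\la{\langle} \def\ra{\rangle}
\def\ox{\bar x} \def\ou{\bar u} \def\oz{\bar z} \def\oxi{\bar\xi}
\DeclareMathOperator{\dist}{dist} \DeclareMathOperator{\rge}{rge}
\begin{document}

\begin{center}
{\bf\Large Metric Subregularity and Density of Smooth Feasible Arcs\\ in Constrained Variational Problems}
\end{center}
\begin{center}
Claude\\
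Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} This paper asks whether the metric subregularity qualification for Bolza problems with velocity and endpoint constraints depends on the space of arcs in which it is imposed. For smooth dynamics and convex velocity constraints we prove that it does not: it holds in all the spaces between $\cC^\infty$ and $AC$ that contain the reference arc, with the same constant, or in none of them. The same is true for H\"older subregularity of every order $q>1/2$, and it is false for $q=1/2$. The reason is that an error bound of order $q>1/2$ forces the feasible arcs generated by trigonometric polynomial controls to be locally dense in the feasible set. This excludes gaps between the smooth and absolutely continuous problems without any normality or controllability assumption. For $q=1$ and merely Lipschitzian dynamics, we also show that the error bound is inherited by spline and sampled-data controls below an explicit mesh size.\\[1ex]
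{\bf Key Words.} Calculus of variations, optimal control, metric subregularity, error bounds, Lavrentiev phenomenon, abnormal arcs\\[1ex]
{\bf Mathematics Subject Classification} 49J53, 49J45, 49K21, 93B03}

\section{Introduction}

The classical calculus of variations works with smooth curves, while modern variational analysis works with absolutely continuous ones. Under pointwise velocity constraints and endpoint constraints these choices can lead to different problems. Smoothing a feasible arc moves its endpoints, and restoring the endpoints may destroy the smoothness.

Mohammadi and Mordukhovich \cite{mm} derived necessary optimality conditions for Bolza problems with the constraints
\begin{equation}\label{sys}
\dot x(t)+g\big(t,x(t)\big)\in\Omega_1\ \text{ a.e. }t\in[0,T],\qquad \big(x(0),x(T)\big)\in\Omega_2
\end{equation}
in an arbitrary space $\X$ between $\cC^\infty$ and $AC$. Their qualification condition (H5) bounds the distance from an arc to the feasible arcs {\em that belong to $\X$} by a multiple of the constraint violation. There is thus one such condition for each space. The one for $\cC^\infty$ appears much stronger than the one for $AC$, since it requires every violation to be repaired by a smooth arc.

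We show that for smooth $g$ {\em all these conditions are equivalent}, and we find how far the phenomenon extends. It persists when the violation is raised to any power $q>1/2$, and it breaks down at $q=1/2$, even for quadratic $g$ and polyhedral $\Omega_1,\Omega_2$. The underlying result is that an error bound of order $q>1/2$ in $AC$, which says nothing about smoothness, produces a locally dense set of exactly feasible arcs whose controls $\dot x+g(\cdot,x)$ are trigonometric polynomials.

The closest earlier results rely on {\em controllability or normality}. Grasse and Sussmann \cite{gs} established reachability by nice controls for controllable systems. Warga's principle that normality excludes infimum gaps \cite{w} was given a general form by Palladino and Rampazzo \cite{pr}, and Motta, Palladino, and Rampazzo \cite{mpr} use higher-order normality for impulsive extensions. Bourdin and Tr\'elat \cite[Theorem~1]{bt} proved, for convex control sets, that a target reached by a control whose Pontryagin cone is the whole space is also reached by piecewise constant controls on every sufficiently fine partition. These works allow more general dynamics than \eqref{sys}, but they depend on openness properties that survive approximation of the controls. Metric subregularity gives no openness and is generally unstable under perturbations. For \eqref{sys} with smooth $g$ and fixed endpoints, the assumption of \cite{bt} amounts to Robinson's condition by \cite[Proposition~8]{bt}, and so it implies our assumption with $q=1$; see \cite{r}. In contrast, our assumption may hold when every feasible arc is abnormal.

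Our proof writes a control as a convex combination of several controls and shows that these components can be {\em translated in time} without loss of feasibility, provided that finitely many weights are adjusted. Averaging the translates yields a Fej\'er mean. A translation by $\ve$ causes a violation of order nearly $\ve^2$, which can be repaired at the cost $o(\ve)$ when $q>1/2$. We borrow three known ideas: chattering from relaxation theory \cite{w}, the Lyusternik--Graves iteration (see \cite{i}), and the Nagumo--Brezis approach to invariance through tangency \cite{b}. A finite-dimensional precedent for extracting structure from an error bound is the constant rank theorem of Behling and Iusem \cite{bi} for calm systems of equations.

Section~\ref{prel} collects notation and elementary estimates. Section~\ref{main} formulates the problem and the main results. Section~\ref{red}, the technical core, establishes the invariance under translations. Section~\ref{der} derives the main results and proves that the exponent is sharp. Section~\ref{concl} lists some remaining questions.

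\section{Basic Definitions and Preliminaries}\label{prel}

We write $|\cdot|$ for Euclidean and operator norms, $\rge A$ for the range of a linear operator, and $\|\cdot\|_1$ for the norm of $L^1:=L^1([0,T];\R^n)$. The space $AC:=AC([0,T];\R^n)$ and all its subspaces carry the norm $\|x\|_{ac}:=|x(0)|+\|\dot x\|_1$. For $f\in L^1$ with zero integral put
$$
|f|_*:=\int_0^T\Big|\int_0^t f(s)\,ds\Big|\,dt.
$$
Whenever we use this symbol, we also assert that the integral of $f$ is zero. If $f$ has zero integral on each of $k$ equal cells of $[0,T]$, then
\begin{equation}\label{cell}
|f|_*\le (T/k)\|f\|_1.
\end{equation}

In order to translate functions in time, we use the circle $\TT:=\R/2T\mathbb Z$ and identify functions on $[0,T]$ with their even extensions to $\TT$. For $v\in L^1(\TT;\R^n)$ and a bounded matrix function $B$ on $\TT$, define
\begin{gather*}
\|v\|:=\frac12\int_\TT|v|\,dt,\qquad \la B,v\ra:=\frac12\int_\TT Bv\,dt,\qquad \tau_sv:=v(\cdot+s),\\
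\omega(v,s):=\sup_{|s'|\le s}\|\tau_{s'}v-v\|,\qquad P_\lm v:=\frac1{2\lm}\int_{-\lm}^\lm\tau_sv\,ds.
\end{gather*}
The modulus $\omega(v,s)$ is a translation invariant seminorm in $v$, bounded by $2\|v\|$. It is continuous, nondecreasing, and subadditive in $s$, and it vanishes at $s=0$. The {\em fold} of $v$ is
$$
v^\flat(t):=\tfrac12\big(v(t)+v(-t)\big),\qquad t\in[0,T].
$$
We have $\|v^\flat\|_1\le\|v\|$, and $\la B,v\ra=\int_0^TBv^\flat\,dt$ if $B$ is even.

\begin{Lemma}[\bf translations and averages]\label{trans}
Let $v\in L^1(\TT;\R^n)$ and $s,\lm>0$. Then:

{\rm(i)} $\big|(\frac12\tau_sv+\frac12\tau_{-s}v-v)^\flat\big|_*\le s\,\omega(v,s)$ and $\big|(P_\lm v-v)^\flat\big|_*\le\lm\,\omega(v,\lm)$.

{\rm(ii)} $\omega(P_\lm v,s)\le\min\{\omega(v,s),(s/\lm)\,\omega(v,\lm)\}$. If $v$ is smooth, then $\|P_\lm v-v\|\le\lm^2\|\ddot v\|$.

{\rm(iii)} If $B$ is Lipschitzian on $\TT$ and $\sigma\in\R$, then
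$$
\big|\la B,\tau_\sigma v-v\ra+\sigma\la\dot B,v\ra\big|\le|\sigma|\,\|\dot B\|_\infty\,\omega(v,|\sigma|).
$$
\end{Lemma}
\begin{proof}
The periodic function $H:=\frac12\int_0^s(\tau_{s'}v-\tau_{-s'}v)\,ds'$ satisfies $\|H\|\le s\,\omega(v,s)$ and $\dot H=\frac12\tau_sv+\frac12\tau_{-s}v-v$. The fold of $\dot H$ is the derivative of $\frac12(H(t)-H(-t))$, which vanishes at $0$ and $T$. This proves the first estimate in (i), and the second follows by averaging over $s\in(0,\lm)$. For (ii), note that $P_\lm$ is nonexpansive and commutes with translations, and that the derivative of $P_\lm v$ is $(\tau_\lm v-\tau_{-\lm}v)/(2\lm)$. The last estimate in (ii) follows from Taylor's formula and symmetry. Assertion (iii) follows from $\la B,\tau_\sigma v-v\ra=-\int_0^\sigma\la\dot B,\tau_{s'}v\ra\,ds'$.
\end{proof}

\section{Metric Subregularity in Different Spaces of Arcs}\label{main}

Let $\cS\subset AC$ be the set of arcs satisfying \eqref{sys}, and let $\X$ be a linear space with $\cC^\infty([0,T];\R^n)\subset\X\subset AC$. The extended Bolza problem of \cite{mm} is to minimize
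$$
J(x):=\varphi\big(x(0),x(T)\big)+\int_0^T\vartheta\big(t,x(t),\dot x(t)\big)\,dt\quad\text{over }x\in\cS\cap\X.
$$
Its local minimizers with respect to $\|\cdot\|_{ac}$ are called {\em $\X$-strong local minimizers}. The violation of the constraints is measured by
$$
r(x):=\int_0^T\dist\big(\dot x(t)+g(t,x(t));\Omega_1\big)\,dt+\dist\big((x(0),x(T));\Omega_2\big).
$$

\begin{Definition}[\bf subregularity qualification of order $q$]
Let $0<q\le1$. We say that {\rm MSCQ}$_q(\X)$ holds at $\ox\in\cS\cap\X$ with constant $\kappa>0$ if
$$
\dist(x;\cS\cap\X)\le\kappa\,r(x)^q\quad\text{for all }x\in\X\text{ sufficiently close to }\ox.
$$
\end{Definition}

Condition (H5) of \cite{mm} is MSCQ$_1(\X)$. We use the following assumptions.\\[1ex]
{\bf(A1)} The set $\Omega_1\subset\R^n$ is closed and convex, and the set $\Omega_2\subset\R^n\times\R^n$ is closed.\\[1ex]
{\bf(A2)} The mapping $g$ is measurable in $t$ and Lipschitzian in $x$ with constant $L$, and $g(\cdot,0)\in L^1$.\\[1ex]
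{\bf(A3)} The mapping $g$ is differentiable in $x$, and $\nabla_xg$ is Lipschitzian in $x$ uniformly in $t$.\\[1ex]
The set $\Omega_1$ may be unbounded and have empty interior, and $\Omega_2$ need not be convex. All our results are local, so $g$ may be cut off outside a large ball. Hence (A2) and (A3) are no restriction when $g$ is of class $\cC^2$.

For $z=(\xi,u)\in\R^n\times L^1$ put $\|z\|:=|\xi|+\|u\|_1$, and let $x_z$ solve
$$
\dot x+g(t,x)=u(t),\qquad x(0)=\xi.
$$
Under (A2), the mapping $z\mapsto x_z$ is a bijection onto $AC$. We call $u$ the {\em control} of $x_z$, denote $\cZ:=\{z\mid x_z\in\cS\}$, and write $\oz=(\oxi,\ou)$ for the pair corresponding to $\ox$.

Here is the principal result. The reference arc in it need not be smooth.

\begin{Theorem}[\bf density of trigonometric polynomial controls]\label{dens}
Assume {\rm(A1)--(A3)}, and let {\rm MSCQ}$_q(AC)$ hold at $\ox\in\cS$ for some $q\in(1/2,1]$. Then every $x\in\cS$ sufficiently close to $\ox$ is the limit in $AC$ of arcs in $\cS$ whose controls are finite sums $\sum_ja_j\cos(j\pi t/T)$ with $a_j\in\R^n$.
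\end{Theorem}

For $q=1$ we can drop (A3) and obtain a quantitative statement. By a {\em partition of unity of width $\Delta$} we mean finitely many measurable functions $\psi_j\ge0$ on $[0,T]$ such that $\sum_j\psi_j=1$, $\ell_j:=\int_0^T\psi_j\,dt>0$, and each $\psi_j$ vanishes outside an interval $I_j$ of length at most $\Delta$. Examples are indicators of sampling intervals, B-splines, and $\cC^\infty$ partitions of unity. Put
$$
V_\psi:=\Big\{\Big(\xi,\sum_ja_j\psi_j\Big)\ \Big|\ \xi\in\R^n,\ a_j\in\Omega_1\Big\}.
$$

\begin{Theorem}[\bf inheritance of the linear error bound]\label{spl}
Assume {\rm(A1)} and {\rm(A2)}, let {\rm MSCQ}$_1(AC)$ hold at $\ox\in\cS$ with constant $\kappa$, and put $\kappa_0:=(1+LT)\kappa$. There is $\delta>0$ such that the following holds for every partition of unity whose width satisfies $2\kappa_0Le^{LT}\Delta\le1$.

{\rm(i)} If $z=(\xi,\sum_ja_j\psi_j)$ with $a_j\in\Omega_1$ and
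$$
|\xi-\oxi|+\sum_j\int_0^T\psi_j|a_j-\ou|\,dt+2\kappa_0r(x_z)<\delta,
$$
then $\dist(z;\cZ\cap V_\psi)\le2\kappa_0r(x_z)$.

{\rm(ii)} For $z=(\xi,u)\in\cZ$ put $a_j:=\ell_j^{-1}\int_0^T\psi_ju\,dt$ and $e_\psi(u):=\sum_j\int_0^T\psi_j|u-a_j|\,dt$. If $\|z-\oz\|+2e_\psi(u)<\delta$, then $\dist(z;\cZ\cap V_\psi)\le2e_\psi(u)$. Moreover, $e_\psi(u)\to0$ as $\Delta\to0$.
\end{Theorem}

Call $\X$ {\em compatible} with $g$ if it contains every arc whose control is of class $\cC^\infty$. Every $\X$ is compatible when $g\in\cC^\infty$, and $\cC^k$ is compatible when $g\in\cC^{k-1}$. Some such requirement is unavoidable, as the case $\Omega_1=\{0\}$, $g=g(t)$ shows.

\begin{Corollary}[\bf independence of the space]\label{indep}
Assume {\rm(A1)} and {\rm(A2)}, and let $\X$ be compatible with $g$. Suppose that either $q=1$, or $1/2<q<1$ and {\rm(A3)} holds.

{\rm(i)} At any $\ox\in\cS\cap\X$, condition {\rm MSCQ}$_q(\X)$ holds with constant $\kappa$ if and only if {\rm MSCQ}$_q(AC)$ holds with constant $\kappa$.

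{\rm(ii)} Let {\rm MSCQ}$_q(AC)$ hold at $\ox\in\cS$, and let $J$ be continuous on a neighborhood of $\ox$ in $AC$. Then $\inf_{\cS\cap\X\cap U}J=\inf_{\cS\cap U}J$ for all sufficiently small open neighborhoods $U$ of $\ox$. In particular, if $\ox$ is an $\X$-strong local minimizer, then it is an $AC$-strong local minimizer.
\end{Corollary}

Example~\ref{sharp} shows that Theorem~\ref{dens} and both parts of Corollary~\ref{indep} fail for $q=1/2$.

\section{Reduction to Convex Combinations of Controls}\label{red}

Throughout this section we assume (A1), (A2), and MSCQ$_q(AC)$ at $\ox$ with constant $\kappa$. Put
$$
\Theta:=\{u\in L^1\mid u(t)\in\Omega_1\text{ a.e.}\},\qquad E(z):=x_z(T),\qquad \rho(z):=\dist\big((\xi,E(z));\Omega_2\big),
$$
so that $r(x_z)=\rho(z)$ on $\R^n\times\Theta$. Under (A3), let $B_z$ be the matrix solution of $\dot B=B\,\nabla_xg(t,x_z(t))$ with $B(T)=I$.

\begin{Lemma}[\bf properties of the endpoint mapping]\label{end}
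For all $z=(\xi,u)$ and $z'$ we have
\begin{equation}\label{bil}
(1+LT)^{-1}\|z-z'\|\le\|x_z-x_{z'}\|_{ac}\le e^{LT}\|z-z'\|,
\end{equation}
and for all $h\in L^1$ with zero integral we have
\begin{equation}\label{weak}
|E(\xi,u+h)-E(\xi,u)|\le Le^{LT}|h|_*.
\end{equation}
Under {\rm(A3)}, the mapping $z\mapsto B_z$ is bounded and Lipschitzian with values in $W^{1,\infty}$, and there is a constant $C$ such that
\begin{equation}\label{tay}
\Big|E(\xi,u+h)-E(\xi,u)-\int_0^TB_zh\,dt\Big|\le C\|h\|_1^2\quad\text{for all }z\text{ and }h\in L^1.
\end{equation}
\end{Lemma}
\begin{proof}
The first inequality in \eqref{bil} follows from $\|x\|_\infty\le\|x\|_{ac}$, and the second from Gronwall's inequality. Let $y:=x_{(\xi,u+h)}-x_z$ and $H(t):=\int_0^th\,ds$. Then $|\dot y-\dot H|\le L|y-H|+L|H|$, and Gronwall's inequality gives \eqref{weak} when $H(T)=0$. The assertions on $B_z$ follow from its linear equation, (A3), and \eqref{bil}. Finally, $\frac{d}{dt}(B_zy)=B_zh+O(|y|^2)$, and integration gives \eqref{tay}.
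\end{proof}

By \eqref{bil}, the set $\cZ$ is closed, $\rho$ is Lipschitzian, and there is $\delta>0$ such that
\begin{equation}\label{eb}
\dist(z;\cZ)\le\kappa_0\rho(z)^q\quad\text{for all }z\in\R^n\times\Theta\text{ with }\|z-\oz\|<\delta,
\end{equation}
where $\kappa_0:=(1+LT)\kappa$. We fix this $\delta$. The next lemma says that a convex combination of controls can be made feasible by correcting its terms, each of which stays in $\Theta$.

\begin{Lemma}[\bf simultaneous correction]\label{sim}
Take finitely many $u_i\in\Theta$ and $c_i>0$ with $\sum_ic_i=1$, and let $z=(\xi,\sum_ic_iu_i)$. Put $D:=|\xi-\oxi|+\sum_ic_i\|u_i-\ou\|_1$. If $D+2\kappa_0\rho(z)^q<\delta$, then there are $\xi'\in\R^n$ and $u_i'\in\Theta$ with $(\xi',\sum_ic_iu'_i)\in\cZ$ and
\begin{equation}\label{simest}
|\xi'-\xi|+\sum_ic_i\|u_i'-u_i\|_1\le2\kappa_0\rho(z)^q.
\end{equation}
\end{Lemma}
\begin{proof}
We first assume only that $D<\delta$ and make an approximate correction. Divide $[0,T]$ into $k$ equal cells, and let $\Pi_k$ be the operator of averaging over the cells. Split each cell $I$ into intervals $I^i$ of lengths $c_i|I|$, and define $y_k\in\Theta$ by $y_k:=\Pi_ku_i$ on $I^i$. Then $y_k$ and $\sum_ic_iu_i$ have the same cell averages, and
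$$
\|y_k-\Pi_k\ou\|_1=\sum_ic_i\|\Pi_k(u_i-\ou)\|_1\le\sum_ic_i\|u_i-\ou\|_1.
$$
Thus $\rho(\xi,y_k)\to\rho(z)$ by \eqref{cell} and \eqref{weak}, and \eqref{eb} applies to $(\xi,y_k)$ for large $k$. It provides $(\xi_k,y_k')\in\cZ$ within $\kappa_0\rho(z)^q+o(1)$ of $(\xi,y_k)$. Let $u_{ik}$ be equal, on each cell $I$, to the average of $y_k'$ over $I^i$. Then $u_{ik}\in\Theta$ and
$$
\sum_ic_i\|u_{ik}-\Pi_ku_i\|_1\le\|y_k'-y_k\|_1,\qquad \sum_ic_iu_{ik}=\Pi_ky_k'.
$$
We have $\Pi_ku_i\to u_i$, and $\rho(\xi_k,\Pi_ky_k')\to0$ by \eqref{cell} and \eqref{weak}. Consequently, for any $\eta>0$ we can reduce the value of $\rho$ to at most $\eta$ by a move of length at most $\kappa_0\rho(z)^q+\eta$ in the norm on the left of \eqref{simest}.

There is nothing to prove if $\rho(z)=0$. Otherwise, repeat this move with numbers $\eta_l>0$ such that $\sum_l(\eta_l+\kappa_0\eta_l^q)\le\kappa_0\rho(z)^q$. The total length is at most $2\kappa_0\rho(z)^q$, so the inequality $D<\delta$ is preserved at every step. The iterates converge, and their limit has the required properties.
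\end{proof}

For the rest of this section assume in addition that (A3) holds and $q>1/2$. Fix an open set $\mathcal O\subset\{z\mid\|z-\oz\|<\delta\}$ that meets $\cZ$. For $z=(\xi,u)\in\cZ$ consider the subspace
$$
W(z):=\operatorname{span}\Big\{\int_0^TB_zh\,dt\ \Big|\ u+h\in\Theta,\ u-h\in\Theta\Big\}\subset\R^n.
$$
Choose $z_0=(\xi_0,u_0)$ that {\em maximizes} $\dim W(z)$ over $\cZ\cap\mathcal O$, and let $d\ge0$ be the maximal value. Select $h_1,\dots,h_d$ with $u_0\pm h_i\in\Theta$ such that the vectors $\int_0^TB_{z_0}h_i\,dt$ form a basis of $W(z_0)$. After scaling we may suppose that $\|z_0-\oz\|+\|h_i\|_1<\delta$ for all $i$. Set $h_0:=0$ and $h_{-i}:=-h_i$, and extend the coordinates of any $\alpha\in\R^d$ in the same way: $\alpha_0:=0$ and $\alpha_{-i}:=-\alpha_i$.

Given an integer $M\ge1$, put $N:=(2d+1)M$. A {\em configuration} is a triple $w=(\xi,\alpha,(v_{ik}))$ with $\xi\in\R^n$, $\alpha\in\R^d$, and {\em components} $v_{ik}\in L^1(\TT;\R^n)$, where $-d\le i\le d$ and $1\le k\le M$. Define
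\begin{gather*}
\|w\|:=|\xi|+|\alpha|+\frac1N\sum_{i,k}\|v_{ik}\|,\qquad \omega(w,s):=\frac1N\sum_{i,k}\omega(v_{ik},s),\\
\beta(w):=\Big(\xi,\ \sum_{i,k}\frac{1+\alpha_i}{N}\,v_{ik}^\flat\Big).
\end{gather*}
The weights in the last formula sum to one. We call $w$ {\em admissible} if $|\alpha|\le1/2$ and all its components take values in $\Omega_1$ a.e. Let $\Sigma$ be the closed set of admissible $w$ with $\beta(w)\in\cZ$. The configuration $w^0:=(\xi_0,0,(v^0_{ik}))$ with $v^0_{ik}:=u_0+h_i$ belongs to $\Sigma$, since $\beta(w^0)=z_0$.

Write $B_w$ for the even extension of $B_{\beta(w)}$, which is Lipschitzian on $\TT$. The first-order effect of the weights on the endpoint is the linear operator $A(w)\colon\R^d\to\R^n$ given by
$$
A(w)\gamma:=\frac1N\sum_{i,k}\gamma_i\la B_w,v_{ik}\ra=\frac1N\sum_{k=1}^M\sum_{i=1}^d\gamma_i\la B_w,v_{ik}-v_{-i,k}\ra.
$$
If $d=0$, then $\R^d=\{0\}$ and all the terms involving $\alpha$, $\gamma$, or $A$ are zero.

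\begin{Lemma}[\bf configurations near $w^0$]\label{conf}
There are $R\in(0,1/8]$ and $c_*>0$, independent of $M$, such that the following holds whenever $\|w-w^0\|\le4R$.

{\rm(i)} $\beta(w)\in\mathcal O$, and $|A(w)\gamma|\ge c_*|\gamma|$ for all $\gamma\in\R^d$.

{\rm(ii)} If $w$ is admissible, then there is $w'\in\Sigma$ with $\|w'-w\|\le4\kappa_0\rho(\beta(w))^q$.

{\rm(iii)} If $w\in\Sigma$, then $\rge A(w)=W(\beta(w))$, and this space contains $\la B_w,v-v'\ra$ for any two components $v,v'$ of $w$.
\end{Lemma}
\begin{proof}
The mappings $\beta$, $A$, and $D(w):=|\xi-\oxi|+\sum_{i,k}\frac{1+\alpha_i}N\|v_{ik}-\ou\|$ are Lipschitzian on the unit ball around $w^0$, with constants independent of $M$. Their values at $w^0$ do not depend on $M$ either. We have $D(w^0)<\delta$ and $\rho(\beta(w^0))=0$, and the operator
$$
A(w^0)\gamma=\frac2{2d+1}\sum_{i=1}^d\gamma_i\int_0^TB_{z_0}h_i\,dt
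$$
is injective. Hence a small $R$ ensures (i) together with $D(w)+2\kappa_0\rho(\beta(w))^q<\delta$. To get (ii), apply Lemma~\ref{sim} to the $2N$ controls $v_{ik}(\pm t)$, $t\in[0,T]$, with the weights $(1+\alpha_i)/(2N)\ge1/(4N)$, and reassemble the corrected pairs into functions on $\TT$.

Now let $w\in\Sigma$ and $\beta(w)=(\xi,u)$. Every component has weight at least $1/(2N)$, so $u\pm(v-v')^\flat/(2N)\in\Theta$. Therefore $\la B_w,v-v'\ra\in W(\beta(w))$, and in particular $\rge A(w)\subset W(\beta(w))$. The former space has dimension $d$ by (i), while the latter has dimension at most $d$ by the choice of $z_0$. This proves (iii).
\end{proof}

Translation by $\ve$ may move an $L^1$ function much farther than $\ve$. We overcome this by penalizing the modulus $\omega$ at finitely many scales. Since $2q>1$, we can fix an integer $Q\ge1$ with $(2q)^{Q-1}(2q-1)>1$. For $\lm\in(0,1)$ put
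$$
\lm_0:=\lm,\qquad \lm_{j+1}:=\lm_j^{2q},\qquad \ve:=\lm_Q,\qquad \mu:=\ve/\lm.
$$
The choice of $Q$ means that $2q((2q)^Q-1)>(2q)^Q$. Hence
\begin{equation}\label{scale}
\ve\le\mu\to0\quad\text{and}\quad\mu^{2q}=o(\ve)\quad\text{as }\lm\to0.
\end{equation}
Define the penalized distance by
$$
\Psi(w,\hat w):=\|w-\hat w\|+\sum_{j=1}^Q\omega(w,\lm_j),\qquad m(\hat w):=\inf_{w\in\Sigma}\Psi(w,\hat w).
$$
The function $\Psi(\cdot,\hat w)$ is Lipschitzian with constant $2Q+1$, and $\Psi(w,\hat w)\to\|w-\hat w\|$ as $\lm\to0$ for fixed $w$ and $\hat w$.

\begin{Lemma}[\bf regularity of almost nearest configurations]\label{reg}
Let $\|\hat w-w^0\|\le2R$, and suppose that the components of $\hat w$ are smooth and that their second derivatives have norms at most $K$, where $K\lm^2\le R$. If $w\in\Sigma$ satisfies $\|w-\hat w\|\le R$ and $\Psi(w,\hat w)\le m(\hat w)+\ve^2$, then
$$
\omega(w,\ve)\le C\mu,
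$$
where $C$ depends on $K$ but not otherwise on $\hat w$, $w$, or $\lm$.
\end{Lemma}
\begin{proof}
Write $\omega_j:=\omega(w,\lm_j)$. Fix $j\in\{0,\dots,Q-1\}$, and obtain $w_j$ by applying $P_{\lm_j}$ to all the components of $w$. This configuration is admissible, and Lemma~\ref{trans}(ii) gives $\|w_j-\hat w\|\le\|w-\hat w\|+K\lm_j^2$. In particular, $\|w_j-w^0\|\le4R$. The same lemma shows that no term of the penalty increases and that the term at the scale $\lm_{j+1}$ becomes at most $(\lm_{j+1}/\lm_j)\omega_j$. Thus
$$
\Psi(w_j,\hat w)\le\Psi(w,\hat w)+K\lm_j^2-\omega_{j+1}+\frac{\lm_{j+1}}{\lm_j}\omega_j.
$$
By Lemma~\ref{trans}(i) and \eqref{weak} we have $\rho(\beta(w_j))\le C\lm_j\omega_j$. Lemma~\ref{conf}(ii) then yields $m(\hat w)\le\Psi(w_j,\hat w)+C(\lm_j\omega_j)^q$. Since $w$ is an $\ve^2$-minimizer, we arrive at
$$
\omega_{j+1}\le\frac{\lm_{j+1}}{\lm_j}\omega_j+C(\lm_j\omega_j)^q+K\lm_j^2+\ve^2.
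$$
Divide by $\lm_{j+1}=\lm_j^{2q}\ge\lm_j^2\ge\ve^2$. The ratios $b_j:=\omega_j/\lm_j$ satisfy
$$
b_{j+1}\le b_j+Cb_j^q+K+1\le C'(b_j+1).
$$
Since $b_0\le2\|w\|/\lm$ and $Q$ is fixed, we get $b_Q\le C''/\lm$, which is the claim.
\end{proof}

The next result shows that the first-order effect of translating a component can always be cancelled by changing the weights.

\begin{Theorem}[\bf tangency of translations]\label{tan}
If $w\in\Sigma$ and $\|w-w^0\|<2R$, then $\la\dot B_w,v_{ik}\ra\in\rge A(w)$ for all $i,k$.
\end{Theorem}
\begin{proof}
Fix $i,k$. The function $F(w):=\dist(\la\dot B_w,v_{ik}\ra;\rge A(w))$ is continuous on the ball of radius $4R$ around $w^0$ by Lemmas~\ref{end} and \ref{conf}(i). It therefore suffices to find configurations arbitrarily close to $w$ at which $F$ is arbitrarily small.

Take $\eta>0$ with $4\eta<\min\{R,2R-\|w-w^0\|\}$, and choose $\hat w$ with smooth components and $\|\hat w-w\|\le\eta$. Let $w^\lm\in\Sigma$ satisfy $\Psi(w^\lm,\hat w)\le m(\hat w)+\ve^2$. Since $m(\hat w)\le\Psi(w,\hat w)\le\eta+o(1)$, for small $\lm$ we have $\|w^\lm-\hat w\|\le2\eta$. Lemma~\ref{reg} gives $\omega(w^\lm,\ve)=O(\mu)$.

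Replace each component $v^\lm$ of $w^\lm$ by the two components $\tau_\ve v^\lm$ and $\tau_{-\ve}v^\lm$. This produces an admissible configuration $\tilde w$ with $2M$ in place of $M$, and for small $\lm$ it lies within $3R$ of the corresponding $w^0$. By Lemma~\ref{trans}(i) and \eqref{weak} we have $\rho(\beta(\tilde w))=O(\ve\mu)=O(\mu^2)$. According to Lemma~\ref{conf}(ii) and \eqref{scale}, a correction of size $o(\ve)$ moves $\tilde w$ into the corresponding set $\Sigma$. The corrected components $v^\pm$ satisfy
$$
\|v^\pm-\tau_{\pm\ve}v^\lm\|=o(\ve).
$$
Now merge each pair into $(v^++v^-)/2$. This does not change the value of $\beta$, and so it gives $w'\in\Sigma$, with the original $M$, such that $\|w'-w^\lm\|\to0$. Lemma~\ref{conf}(iii), applied before and after the merging, tells us that
$$
\la B_{w'},v_{ik}^+-v_{ik}^-\ra\in W(\beta(w'))=\rge A(w').
$$
By Lemma~\ref{trans}(iii), the vector on the left equals $-2\ve\la\dot B_{w'},v^\lm_{ik}\ra+O(\ve\mu)+o(\ve)$. Dividing by $2\ve$ and using $\|w'-w^\lm\|\to0$, we get $F(w')\to0$ as $\lm\to0$. Since $\|w'-w\|\le4\eta$ for small $\lm$, the proof is complete.
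\end{proof}

Given {\em speeds} $\sigma_1,\dots,\sigma_M\in\R$, define for $\|w-w^0\|\le4R$
$$
G(w):=-\sum_{i,k}\frac{1+\alpha_i}N\,\sigma_k\la\dot B_w,v_{ik}\ra,\qquad \Gamma(w):=-\big(A(w)^*A(w)\big)^{-1}A(w)^*G(w).
$$
By Lemmas~\ref{end} and \ref{conf}(i), the mapping $\Gamma$ is bounded and Lipschitzian, and $|\Gamma|\le|G|/c_*$. Theorem~\ref{tan} implies that
\begin{equation}\label{canc}
G(w)+A(w)\Gamma(w)=0\quad\text{for all }w\in\Sigma\text{ with }\|w-w^0\|<2R.
\end{equation}
If the components of $w$ are translates of those of $w^0$, then $|\Gamma(w)|\le C_0M^{-1}\sum_k|\sigma_k|$, where $C_0$ depends neither on $M$ nor on the speeds. The continuous function
$$
\chi(\sigma):=C_0|\sigma|+\omega(w^0,|\sigma|)
$$
is also independent of $M$, and $\chi(0)=0$.

\begin{Theorem}[\bf invariance under translations]\label{inv}
If $M^{-1}\sum_k\chi(\sigma_k)<R$, then there is $\alpha\in\R^d$ with $|\alpha|\le R$ such that
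$$
\Big(\xi_0,\ \frac1M\sum_{k=1}^M(\tau_{\sigma_k}u_\alpha)^\flat\Big)\in\cZ\cap\mathcal O,\qquad\text{where }\ u_\alpha:=u_0+\frac2{2d+1}\sum_{i=1}^d\alpha_ih_i.
$$
\end{Theorem}
\begin{proof}
Consider the ordinary differential equation in $\R^d$
$$
\dot\alpha(s)=\Gamma\big(w(s)\big),\quad\alpha(0)=0,\qquad\text{where }\ w(s):=\big(\xi_0,\alpha(s),(\tau_{s\sigma_k}v^0_{ik})\big).
$$
For $s\in[0,1]$ and $|\alpha|\le R$, its right-hand side is continuous, Lipschitzian in $\alpha$, and bounded by $C_0M^{-1}\sum_k|\sigma_k|<R$. Hence there is a $\cC^1$ solution on $[0,1]$, and the assumption on the speeds gives $\|w(s)-w^0\|<R$. The pair in the statement, with $\alpha=\alpha(1)$, is $\beta(w(1))$. By Lemma~\ref{conf}(i) it remains to prove that $w(1)\in\Sigma$.

Let $C_1$ be a Lipschitz constant of $\Gamma$, and take any $\eta>0$ with $3\eta e^{C_1}\le R/2$. Choose smooth $\hat v_{ik}$ with $\|\hat v_{ik}-v_{ik}^0\|\le\eta$, and put $\hat w(s):=(\xi_0,\alpha(s),(\tau_{s\sigma_k}\hat v_{ik}))$. Then $\|\hat w(s)-w(s)\|\le\eta$, and one constant $K$ serves in Lemma~\ref{reg} for all $\hat w(s)$. Keep $\eta$ fixed, and let $\lm\to0$ through values for which $1/\ve$ is an integer. Put
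$$
\theta_l:=m\big(\hat w(l\ve)\big)+\eta,\qquad l=0,\dots,1/\ve.
$$
Since $w^0\in\Sigma$, we have $\theta_0\le2\eta+o(1)$. We claim that, uniformly in $l<1/\ve$,
\begin{equation}\label{gron}
\theta_l\le R/2\quad\Longrightarrow\quad\theta_{l+1}\le(1+C_1\ve)\theta_l+o(\ve).
\end{equation}

To verify this, let $s:=l\ve$ and pick $w=(\xi,\alpha',(v_{ik}))\in\Sigma$ with $\Psi(w,\hat w(s))\le m(\hat w(s))+\ve^2$. For small $\lm$, the distances from $w$ to both $\hat w(s)$ and $w(s)$ are at most $\theta_l+\ve^2<R$. Therefore \eqref{canc} holds at $w$, and Lemma~\ref{reg} gives $\omega(w,\ve)=O(\mu)$. Make the step
$$
w^+:=\big(\xi,\ \alpha'+\ve\Gamma(w),\ (\tau_{\ve\sigma_k}v_{ik})\big).
$$
Since $\omega(v,\ve|\sigma_k|)\le(|\sigma_k|+1)\omega(v,\ve)$, we have $\|w^+-w\|=O(\mu)$. Thus $w^+$ is admissible and lies within $4R$ of $w^0$. The controls of $\beta(w^+)$ and $\beta(w)$ differ by
$$
\sum_{i,k}\frac{1+\alpha'_i}N\,(\tau_{\ve\sigma_k}v_{ik}-v_{ik})^\flat+\frac\ve N\sum_{i,k}\Gamma_i(w)\,(\tau_{\ve\sigma_k}v_{ik})^\flat.
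$$
Using \eqref{tay}, Lemma~\ref{trans}(iii), and \eqref{canc}, we obtain
$$
E\big(\beta(w^+)\big)-E\big(\beta(w)\big)=\ve\big(G(w)+A(w)\Gamma(w)\big)+O(\ve\mu)+O(\mu^2)=O(\mu^2).
$$
The initial points agree, so $\rho(\beta(w^+))=O(\mu^2)$. Lemma~\ref{conf}(ii) and \eqref{scale} give $\dist(w^+;\Sigma)=o(\ve)$, and hence $m(\hat w(s+\ve))\le\Psi(w^+,\hat w(s+\ve))+o(\ve)$. Translations preserve both the norms and the moduli of the components. Together with the uniform continuity of $\dot\alpha$, this yields
\begin{align*}
\Psi\big(w^+,\hat w(s+\ve)\big)&\le\Psi\big(w,\hat w(s)\big)+\big|\ve\Gamma(w)-\alpha(s+\ve)+\alpha(s)\big|\\
&\le m\big(\hat w(s)\big)+C_1\ve\|w-w(s)\|+o(\ve).
\end{align*}
All the error terms are uniform in $l$ and $w$, and so \eqref{gron} follows.

By induction, \eqref{gron} gives $\theta_l\le e^{C_1}(2\eta+o(1))\le3\eta e^{C_1}\le R/2$ for all $l\le1/\ve$ when $\lm$ is small. Thus $\dist(w(1);\Sigma)\le\theta_{1/\ve}\le3\eta e^{C_1}$. Neither $w(1)$ nor $C_1$ depends on $\eta$, and $\Sigma$ is closed. Therefore $w(1)\in\Sigma$.
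\end{proof}

\section{Derivation of the Main Results}\label{der}

\begin{proof}[\bf Proof of Theorem~\ref{dens}]
Let $z\in\cZ$ with $\|z-\oz\|<\delta$, and apply the constructions of Section~\ref{red} to an arbitrarily small open ball $\mathcal O$ around $z$. Let $\nu$ be the probability measure on $[-T,T]$ whose density is a Fej\'er kernel of period $2T$. Since $\chi$ is continuous and $\chi(0)=0$, we can fix the order of the kernel so large that $\int\chi\,d\nu<R$.

Choose measures of the form $\nu_M=M^{-1}\sum_{k=1}^M\delta_{\sigma_k^M}$ on $[-T,T]$ that converge weakly to $\nu$. Recall that $R$ and $\chi$ do not depend on $M$. For large $M$, Theorem~\ref{inv} therefore provides $\alpha^M$ with $|\alpha^M|\le R$ and
$$
\Big(\xi_0,\int(\tau_\sigma u_{\alpha^M})^\flat\,d\nu_M(\sigma)\Big)\in\cZ\cap\mathcal O.
$$
Along a subsequence we have $\alpha^M\to\alpha$. The mapping $(\alpha,\sigma)\mapsto\tau_\sigma u_\alpha$ is continuous with values in $L^1(\TT;\R^n)$, so these controls converge in $L^1$ to $u:=\int(\tau_\sigma u_\alpha)^\flat\,d\nu(\sigma)$. This is a Fej\'er mean of the even function $u_\alpha$, and hence a cosine polynomial. The pair $(\xi_0,u)$ belongs to the closed set $\cZ$ and to the closure of $\mathcal O$. In view of \eqref{bil}, the theorem is proved.
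\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{spl}]
Take $\delta$ from \eqref{eb}. To prove (i), let $u:=\sum_ja_j\psi_j$ and $z:=(\xi,u)$, and suppose first only that $D:=|\xi-\oxi|+\sum_j\int_0^T\psi_j|a_j-\ou|\,dt<\delta$. We claim that there are $\xi'\in\R^n$ and $a_j'\in\Omega_1$ with
\begin{equation}\label{half}
|\xi'-\xi|+\sum_j\ell_j|a_j'-a_j|\le\kappa_0\rho(z),\qquad\rho\Big(\xi',\sum_ja_j'\psi_j\Big)\le\frac12\rho(z).
\end{equation}

Divide $[0,T]$ into $k$ equal cells, and refine this division by the endpoints of the intervals $I_j$. Split each resulting cell $I$ into intervals of lengths $\int_I\psi_j\,dt$, and let $F_j^k$ be the union of the $j$th pieces. Then $F_j^k$ has measure $\ell_j$ and is contained in $I_j$ up to a null set, and its indicator $1_{F_j^k}$ converges weakly$^*$ to $\psi_j$ in $L^\infty$. The controls $y_k:=\sum_ja_j1_{F_j^k}\in\Theta$ satisfy $|y_k-u|_*\to0$ by \eqref{cell}, and $\|(\xi,y_k)-\oz\|\to D$. By \eqref{weak} and \eqref{eb}, there are pairs $(\xi_k,y_k+f_k)\in\cZ$ with
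$$
|\xi_k-\xi|+\|f_k\|_1\le\kappa_0\rho(z)+o(1).
$$
The point $a_j^k:=a_j+\ell_j^{-1}\int_{F_j^k}f_k\,dt$ is an average of $y_k+f_k$, so it lies in $\Omega_1$. Also, $\sum_j\ell_j|a_j^k-a_j|\le\|f_k\|_1$ and
$$
\sum_ja_j^k\psi_j-(y_k+f_k)=(u-y_k)+\sum_j\big[(a_j^k-a_j)\psi_j-f_k1_{F_j^k}\big].
$$
The integral of the $j$th bracket over $[0,t]$ equals
$$
\int_{F_j^k}f_k(s)\Big(\frac1{\ell_j}\int_0^t\psi_j\,dt'-1_{[0,t]}(s)\Big)\,ds.
$$
It vanishes for $t\notin I_j$ and for $t=T$, and its norm is at most $\int_{F_j^k}|f_k|\,ds$. Thus \eqref{weak} gives
$$
\rho\Big(\xi_k,\sum_ja_j^k\psi_j\Big)\le Le^{LT}\Delta\|f_k\|_1+o(1)\le\frac12\rho(z)+o(1).
$$
Any cluster point of the bounded finite-dimensional sequence $(\xi_k,(a_j^k))$ satisfies \eqref{half}.

Now iterate \eqref{half}. The total length of the moves is at most $2\kappa_0\rho(z)$, so the assumption in (i) preserves the inequality $D<\delta$. The limit belongs to $\cZ\cap V_\psi$, which proves (i).

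In the setting of (ii), put $z_\psi:=(\xi,\sum_ja_j\psi_j)$. Then $\|z_\psi-z\|\le e_\psi(u)$, and the number $D$ for $z_\psi$ is at most $\|z-\oz\|+e_\psi(u)$. Each function $\psi_j(a_j-u)$ has zero integral and vanishes outside $I_j$. Hence \eqref{weak} gives $2\kappa_0\rho(z_\psi)\le2\kappa_0Le^{LT}\Delta e_\psi(u)\le e_\psi(u)$, and the estimate in (ii) follows from (i). Finally, $e_\psi$ is a seminorm on $L^1$ bounded by $2\|\cdot\|_1$, and it tends to zero on continuous functions as $\Delta\to0$. By density it does so on all of $L^1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{indep}]
If MSCQ$_q(\X)$ holds, then $\dist(x;\cS)\le\kappa r(x)^q$ for $x\in\X$ near $\ox$. Both sides are continuous on $AC$, and $\X$ is dense, so MSCQ$_q(AC)$ follows.

Conversely, let MSCQ$_q(AC)$ hold at $\ox\in\cS$. Apply Theorem~\ref{dens} if $q<1$, and Theorem~\ref{spl}(ii) with $\cC^\infty$ partitions of unity if $q=1$. By compatibility, every arc of $\cS$ near $\ox$ is a limit of arcs in $\cS\cap\X$. Consequently $\dist(x;\cS\cap\X)=\dist(x;\cS)$ for all $x$ near $\ox$, which completes the proof of (i). The same density and the continuity of $J$ give (ii).
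\end{proof}

\begin{Remark}[\bf scope of the assumptions]
(a) Our qualification does not imply normality. Let $T=1$, $g=0$, and $\Omega_1=\{v\in\R^3\mid|v_1|^{1/q}\le v_2\}$, and impose $x(0)=0$ and $x_2(1)=0$. Jensen's inequality gives $\|u_1\|_1\le(\int_0^1u_2\,dt)^q$ on $\Theta$, which yields MSCQ$_q(AC)$ at every feasible arc. Each of these arcs is abnormal, with the constant adjoint arc $(0,-1,0)$.

(b) The convexity of $\Omega_1$ cannot be omitted. If $n=1$, $g=0$, $\Omega_1=\{0,1\}$, and $\Omega_2=\{0\}\times\R$, then MSCQ$_1(AC)$ holds and $\cS$ has no isolated points, but only two feasible arcs are of class $\cC^1$.
\end{Remark}

We finish with an example, built on the familiar bang-bang extremals of the double integrator, which shows that the exponent cannot be improved.

\begin{Example}[\bf failure at the order $1/2$]\label{sharp}
Let $T=1$, $n=3$, $\Omega_1=[0,1]\times\{0\}\times\{0\}$, and $g(x)=(0,\frac12x_3^2-x_1,0)$. Let $\Omega_2$ be the linear subspace that expresses the endpoint conditions in the system
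\begin{gather*}
\dot x_1=u\in[0,1],\qquad\dot x_2=x_1-\tfrac12x_3^2,\qquad\dot x_3=0,\\
x_1(0)=x_2(0)=x_2(1)=0,\qquad x_1(1)=x_3(0).
\end{gather*}
The arc $\ox=0$ is feasible. Given a scalar control $u$ with values in $[0,1]$, put $s:=\int_0^1u\,dt$ and $u^s:=1_{[1-s,1]}$. Since $u-u^s$ has zero integral and $|u-u^s|\le1$, we have
$$
\Lambda(u):=\int_0^1(1-t)u\,dt-\frac{s^2}2=\int_0^1|1-s-t|\,|u-u^s|\,dt\ge\frac14\|u-u^s\|_1^2.
$$
The solution with $x(0)=\xi$ satisfies
$$
x_1(1)=\xi_1+s,\qquad x_2(1)=\xi_1+\xi_2+\Lambda(u)+\tfrac12(s^2-\xi_3^2).
$$
Hence $\cS$ consists exactly of the arcs $x^s$, $s\in[0,1]$, with initial point $(0,0,s)$ and control $u^s$. For $z\in\R^3\times\Theta$ near zero, the same formulas give $|\xi-(0,0,s)|+\Lambda(u)\le C\rho(z)$, and therefore $\dist(z;\cZ)\le C\rho(z)^{1/2}$. For an arbitrary arc $x$ near $\ox$, the pointwise projection of its control onto $\Omega_1$ moves the corresponding pair by at most $r(x)$ and leaves $\rho\le Cr(x)$. By \eqref{bil}, applied after a cutoff of $g$, {\em condition} MSCQ$_{1/2}(AC)$ {\em holds at} $\ox$.

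On the other hand, the only feasible arcs of class $\cC^1$ are $x^0=\ox$ and $x^1$. Thus the conclusion of Theorem~\ref{dens} fails. If MSCQ$_q(\X)$ held at $\ox$ for some $\X\subset\cC^1$ and some $q>0$, we would have $\|x\|_{ac}\le\kappa r(x)^q$ near zero in $\X$, and by density in $AC$. This is false at $x^s$ for small $s>0$. Finally, take $J(x):=x_3(0)(x_3(0)-1)$, so that $J(x^s)=s(s-1)$. The arc $\ox$ is a global minimizer in every $\X\subset\cC^1$, with value $0$. It is not even a local minimizer in $AC$, where the minimal value is $-1/4$.
\end{Example}

\section{Conclusions}\label{concl}

For smooth dynamics, the qualification conditions imposed in \cite{mm} in different spaces of arcs are one and the same condition. It can therefore be verified in the complete space $AC$, where variational principles are available, and it ensures that the smooth and absolutely continuous problems have the same local infima. Both conclusions hold for H\"older subregularity of every order $q>1/2$ and fail in general for $q\le1/2$. In the linear case, the error bound also passes to spline and sampled-data controls with a uniform constant.

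Two questions remain open here. We do not know whether (A3) can be removed from Corollary~\ref{indep} when $1/2<q<1$. We also do not know whether the borderline estimate $\dist(x;\cS)=o(r(x)^{1/2})$ suffices for the density of smooth feasible arcs, since the number of scales used in Lemma~\ref{reg} tends to infinity as $q\downarrow1/2$.

\end{document}
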